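# A Short Proof That Discrepancies Determine a Latent Polytree

Claude

*Autonomous unpublished manuscript*

**Etesami, Kiyavash, and Coleman (2016) showed that a polytree in which every latent node has at least two children can be recovered from any discrepancy measure on its observed nodes. We give a short, self-contained proof of this theorem in full generality. Two observed nodes with a common ancestor define a set by thresholding their two rows of the discrepancy matrix, and the polytree is the Hasse diagram of these sets. The proof needs no induction and does not depend on the number of roots.**

## 1 Introduction

To learn a graphical model from a subset of its variables, one must find how many nodes are hidden, where they sit, and how the edges are directed. Etesami, Kiyavash, and Coleman (2016) approached this problem for polytrees through a *discrepancy*, an asymmetric score of how far one node lies below its common ancestor with another. Their main result, theorem 4 of that article, says that the discrepancies among the observed nodes determine the whole polytree, provided each latent node has two or more children.

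The original proof has three stages. Trees with one root are handled by induction on the number of observed nodes, with stars treated separately. A general polytree is then cut into pieces, and each piece is shown to have one root and to inherit the condition on latent nodes. Finally, the overlaps of the pieces are learned and the pieces are glued together.

This article replaces the three stages with one identity. If observed nodes $u$ and $v$ have lowest common ancestor $w$, then the observed descendants of $w$ are exactly the nodes $z$ with

$$0\le\gamma(u,z)\le\gamma(u,v)\qquad\text{and}\qquad 0\le\gamma(v,z)\le\gamma(v,u),$$

where $\gamma$ is the discrepancy. Every node occurs as such a $w$, and inclusion between these sets is ancestry. The only fact about trees that we use is that two nodes are joined by a unique path.

Section 2 discusses earlier work, and section 3 fixes notation. Section 4 states the theorem and the resulting algorithm. Section 5, which the main proof does not use, concerns the application to random processes. Section 6 concludes, and the proofs are in the appendixes.

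## 2 Related Work

Two ingredients of our argument come from the literature on clustering and phylogenetics.

The first is the *2-ball* of a symmetric dissimilarity $d$, the set of points within distance $d(u,v)$ of both $u$ and $v$. Diatta and Fichet (1998) use these sets as the clusters of a quasi-ultrametric. Our sets are an asymmetric version, with a separate radius at each center.

The second is the description of a directed acyclic graph as the Hasse diagram of its descendant sets, which defines the regular networks of Baroni, Semple, and Steel (2004). Lindeberg and Hellmuth (2025) show that a graph without shortcut edges is regular if each node is the unique lowest common ancestor of a set of leaves. Closest to the present article, Hellmuth, Lindeberg, and Moulton (2026) treat the case in which pairs of leaves suffice, and they recover the graph from the ancestor order among the lowest common ancestors of those pairs. Step 3 of our proof is the polytree case of this known idea, and we prove it directly.

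A discrepancy, however, does not state that ancestor order. The inequality $\gamma(u,z)<\gamma(u,v)$ can hold even when the two common ancestors are incomparable (see example 1). Our contribution is the observation that a second row of the matrix removes all such false comparisons.

Polytrees have also been recovered from other kinds of data. Sepehr and Materassi (2019) work from statistics of the observed variables, under degree conditions on the hidden nodes. For leaf-labeled polytrees, known as arboreal networks, Huber, Moulton, and Scholz (2023) use a symmetric map that records a label of each lowest common ancestor, and Huber and St. John (2026) use induced subtrees on two and three leaves. None of the results in this section is assumed below.

## 3 Preliminary

A *polytree* $\vec T=(V,\vec E)$ is a finite tree with a direction on each edge. Paths may ignore directions unless they are called directed. We write $x\preceq y$, and call $x$ an *ancestor* of $y$ and $y$ a *descendant* of $x$, if a directed path, possibly of length zero, leads from $x$ to $y$. This is a partial order. We write $x\prec y$ if also $x\ne y$. Since paths are unique,

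$$(x,y)\in\vec E\iff x\prec y\ \text{ and no }z\text{ satisfies }x\prec z\prec y. \tag{3.1}$$

Suppose $x$ is an ancestor of both $u$ and $v$. The directed paths from $x$ to $u$ and from $x$ to $v$ cannot meet again once they part. Hence, if $w$ is the last node they share,

$$u\leftarrow\cdots\leftarrow w\rightarrow\cdots\rightarrow v \tag{3.2}$$

is the unique path between $u$ and $v$, where either side may have length zero. In particular, $w$ does not depend on $x$. We call it the *lowest common ancestor* and denote it by $u\wedge v$. By construction, it is an ancestor of every node on the path between $u$ and $v$, and

$$x\preceq u\ \text{ and }\ x\preceq v\quad\Longrightarrow\quad x\preceq u\wedge v. \tag{3.3}$$

If $u$ and $v$ have no common ancestor, then $u\wedge v$ does not exist.

The *Hasse diagram* of a family of sets has the sets as its nodes. It has an arrow from $A$ to $A'$ when $A\supsetneq A'$ and no member of the family lies strictly between them.

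## 4 Recovery of Latent Polytrees

We first restate definitions 7 and 8 of Etesami et al. (2016) in this notation.

**Definition 1.** *A function $\gamma:V\times V\to\mathbb R$ is a discrepancy on $\vec T$ if, for all nodes $u,v,z$:*

1. *$\gamma(u,v)=0$ exactly when $u\preceq v$.*
2. *$u\wedge z=u\wedge v$ implies $\gamma(u,v)=\gamma(u,z)$.*
3. *$u\wedge z\prec u\wedge v$ implies $\gamma(u,v)<\gamma(u,z)$.*
4. *$\gamma(u,v)\ge0$ exactly when $u\wedge v$ exists.*

*Conditions 2 and 3 apply when both lowest common ancestors exist.*

**Definition 2.** *A set $L\subseteq V$ of latent nodes is learnable if each of its members has at least two children. The nodes of $O=V\setminus L$ are observed, and their discrepancy matrix is $\Gamma_O=[\gamma(u,v)]_{u,v\in O}$.*

For $u,v\in O$ with $\gamma(u,v)\ge0$, where $u=v$ is allowed, put

$$B(u,v):=\{z\in O:\ 0\le\gamma(u,z)\le\gamma(u,v),\ \ 0\le\gamma(v,z)\le\gamma(v,u)\}. \tag{4.1}$$

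Let $\mathcal B$ be the family of distinct sets of this form. It is computed from $\Gamma_O$ alone.

**Theorem 1.** *Let $\gamma$ be any discrepancy on a polytree $\vec T$ whose latent set $L$ is learnable. Then $\vec T$ is isomorphic to the Hasse diagram of $\mathcal B$, by an isomorphism that sends each observed node $u$ to $B(u,u)$. Consequently, $\Gamma_O$ determines $\vec T$ up to the names of the latent nodes.*

**Proof.** See appendix A.

The last sentence is theorem 4 of Etesami et al. (2016). There may be any number of roots, nodes may have any number of parents, and observed nodes may be internal. Neither the number of latent nodes nor the choice of discrepancy has to be known.

**4.1 Structure Recovery Algorithm.** Theorem 1 is itself a recovery procedure.

**Algorithm 1.** *Input:* $\Gamma_O$. *Output:* $\vec T$.

1. Compute the sets in equation 4.1 and discard repetitions.
2. Form their Hasse diagram.
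3. For each $u\in O$, give the node $B(u,u)$ the label $u$. The unlabeled nodes are the latent ones.

**Example 1.** Take the matrix from example 7 of Etesami et al. (2016), with rows and columns indexed by $O=\{1,2,3,4,6\}$:

$$\Gamma_O=\begin{pmatrix}0&2&3&1&4\\0&0&-2&0&1\\1&-3&0&1&-3\\0&1&2&0&3\\0&0&-1&0&0\end{pmatrix}.$$

The sets $B(u,u)$ are the zero sets of the rows:

$$\{1\},\quad\{1,2,4\},\quad\{3\},\quad\{1,4\},\quad\{1,2,4,6\}.$$

The remaining pairs yield one further set,

$$B(1,3)=\{1,2,3,4\}\cap\{1,3,4\}=\{1,3,4\},$$

so there is one latent node $h$. The Hasse diagram consists of $6\to2\to4\to1$ and $4\leftarrow h\to3$. Row 1 alone would have placed node 2 below $h$, because $\gamma(1,2)<\gamma(1,3)$ although $1\wedge2=2$ and $1\wedge3=h$ are incomparable. Row 3 excludes it.

## 5 Discrepancy Measure for Directed Information Polytrees

To apply theorem 1 to processes $\mathbf X_v=(X_{v,1},\dots,X_{v,n})$, one needs a discrepancy that can be computed from their law. Etesami et al. (2016) propose the *directed measure*, which we denote by $\tau$. If $\mathbf X_u$ and $\mathbf X_v$ are independent, then $\tau(u,v)=-1$. Otherwise $\tau(u,v)$ is the largest $d\ge0$ for which $(X_{u,1},\dots,X_{u,d})$ is independent of $\mathbf X_v$, with $\tau(u,u)=0$.

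Their theorem 5, a statement separate from the recovery theorem, asserts that $\tau$ is a discrepancy on a minimal latent directed information polytree. It assumes a positive, strictly causal law and a resemblance condition on pairs of siblings. We do not reprove that statement, because as printed it needs a further hypothesis.

**Example 2.** Let $\mathbf X,\mathbf Y,\mathbf Z$ have length 3, with

$$Y_2=X_1+Y_1+N,\qquad Z_3=Y_2+N',$$

where $N$, $N'$, and the seven other entries are independent standard normal variables. The law is positive and strictly causal, and its directed information graph is $\mathbf X\to\mathbf Y\to\mathbf Z$. With all three processes observed, there are no latent nodes and no siblings, so minimality and sibling resemblance hold vacuously. The pair $(Z_1,Z_2)$ is independent of $(\mathbf X,\mathbf Y)$, while $Z_3$ is correlated with both $X_1$ and $Y_1$. Thus $\tau(\mathbf Z,\mathbf Y)=\tau(\mathbf Z,\mathbf X)=2$, which violates condition 3 of definition 1.

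The dynamics in this example vary with time. For autoregressive models with constant coefficients, started from rest, the difficulty disappears. Let $X_{v,t}=0$ for $t\le0$, and for $1\le t\le n$ let

$$X_{v,t}=\sum_{k\ge1}\Big(a_{vv}(k)X_{v,t-k}+\sum_{p:\,(p,v)\in\vec E}a_{pv}(k)X_{p,t-k}\Big)+N_{v,t}, \tag{5.1}$$

where the $N_{v,t}$ are independent with finite positive variances. We assume that each arrow $(p,v)$ has some $a_{pv}(k)\neq0$, and we call the least such $k$ its *delay*. For $x\preceq y$, let $\ell(x,y)$ be the sum of the delays on the path from $x$ to $y$.

**Proposition 1.** *In model 5.1, suppose $n>\ell(x,y)$ whenever $x\preceq y$. Then $\tau(u,v)=\ell(u\wedge v,u)$ if $u\wedge v$ exists, and $\tau(u,v)=-1$ otherwise. Hence $\tau$ is a discrepancy, and algorithm 1 recovers $\vec T$ for every learnable $L$.*

**Proof.** See appendix B.

## 6 Conclusion

Each set of observed descendants in a polytree with a learnable latent set can be read from two rows of the discrepancy matrix. This gives the recovery theorem of Etesami et al. (2016) in closed form, and it replaces their separation, recursion, and merging routines with the computation of one Hasse diagram.

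## Appendix A: Proof of Theorem 1

For $x\in V$, let $C(x):=\{z\in O:x\preceq z\}$ be the set of observed descendants of $x$. Numbered conditions refer to definition 1.

**Step 1.** *If $u,v\in O$ and $w=u\wedge v$ exists, then $B(u,v)=C(w)$.*

Let $z\in C(w)$. By equation 3.3, $u\wedge v=w\preceq u\wedge z$, so conditions 2 to 4 give $0\le\gamma(u,z)\le\gamma(u,v)$. The same holds with $u$ and $v$ exchanged. Hence $z\in B(u,v)$.

Conversely, let $z\in B(u,v)$. The paths from $u$ to $z$ and from $z$ to $v$ together contain the unique path from $u$ to $v$, so one of them passes through $w$. By symmetry, assume it is the path from $u$ to $z$. Since $\gamma(u,z)\ge0$, the node $u\wedge z$ exists. It is an ancestor of every node on that path, so $u\wedge z\preceq w$. If $u\wedge z\prec w$, condition 3 would give $\gamma(u,v)<\gamma(u,z)$, contrary to $z\in B(u,v)$. Therefore $w=u\wedge z\preceq z$, that is, $z\in C(w)$.

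**Step 2.** *Every node $y$ equals $u\wedge v$ for some $u,v\in O$.*

If $y$ is observed, take $u=v=y$. Otherwise, leave $y$ through two different children and follow arrows until reaching childless nodes $u$ and $v$. These are observed because $L$ is learnable. The two paths part at $y$, so $y=u\wedge v$.

**Step 3.** *$x\preceq y$ if and only if $C(x)\supseteq C(y)$.*

The forward direction is transitivity. For the converse, write $y=u\wedge v$ as in step 2. Then $u,v\in C(y)\subseteq C(x)$, and equation 3.3 gives $x\preceq y$.

By steps 1 and 2 and condition 4, the map $x\mapsto C(x)$ sends $V$ onto $\mathcal B$, and it sends each $u\in O$ to $B(u,u)$. By step 3, it is injective and turns $\preceq$ into $\supseteq$. By equation 3.1, it therefore matches the arrows of $\vec T$ with those of the Hasse diagram of $\mathcal B$. ∎

## Appendix B: Proof of Proposition 1

Repeated substitution in equation 5.1 writes $X_{u,t}$ as a linear combination of the noises $N_{x,s}$ with

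$$x\preceq u,\qquad 1\le s\le t-\ell(x,u). \tag{B.1}$$

For $s=t-\ell(x,u)$, the only contribution crosses each arrow from $x$ to $u$ at its delay and uses no term $a_{vv}(k)$. The coefficient of this noise is therefore a product, possibly empty, of nonzero numbers.

If $u$ and $v$ have no common ancestor, then $\mathbf X_u$ and $\mathbf X_v$ involve disjoint sets of noises, so $\tau(u,v)=-1$.

Otherwise put $w=u\wedge v$, $d=\ell(w,u)$, and $d'=\ell(w,v)$, so that $d,d'<n$. Only noises at common ancestors can enter both processes. By equation 3.3, every common ancestor $x$ has $\ell(x,u)=\ell(x,w)+d$. Equation B.1 then shows that $(X_{u,1},\dots,X_{u,d})$ shares no noise with $\mathbf X_v$ and is independent of it. It also shows that $N_{w,1}$ is the only noise shared by $X_{u,d+1}$ and $X_{v,d'+1}$. Its coefficient is nonzero in both, so these two variables are correlated. Hence $\tau(u,v)=d$.

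Since delays are positive and add along directed paths, this formula satisfies all four conditions of definition 1. Theorem 1 gives the last claim. ∎
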